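\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bz}{\bar\zeta}

\title{Equilibrium selection for monotone or strongly unstable semi-anonymous dynamics over sparse directed random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asynchronous semi-anonymous dynamics (ASD) started from independent states near the boundary between two basins of attraction of the mean-field ODE. There the ODE does not say which equilibrium a finite network reaches. The networks are sparse labeled directed random graphs in which each link picks its head independently, with prescribed probabilities $w$. Out-degrees have finite moments of all orders. The weights need only satisfy $\|w\|_2\to0$, so in-degrees may be heavy-tailed.

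Suppose that the ODE solution converges integrably fast to an equilibrium with a simple leading eigenvalue $\lambda>0$. Suppose also that either the update rule is monotone or $\lambda>(q-1)/2$, where $q$ is the number of states. We prove that around time $\lambda^{-1}\log(1/\|w\|_2)$ the network follows an orbit that leaves this equilibrium with a random amplitude. The amplitude is asymptotically distributed as a weighted sum of independent functionals of the dynamics on a tree. If the two outgoing orbits end at linearly stable equilibria, its sign selects between them. For a single class of nodes the selection law is Gaussian when $\max_vw_v=o(\|w\|_2)$. For i.i.d.\ power-law weights of index $\alpha\in(1,2)$ it is $\alpha$-stable, in a window of width $n^{1/\alpha-1}$. The main step is a bound on the error of the mean-field drift that remains valid after neighborhoods have ceased to be tree-like.
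\end{abstract}

\section{Introduction}

Threshold models and network games describe the spread of conventions, technologies and opinions. They usually have several stable outcomes, and a basic question is which one a given population will reach.

Ravazzi, Como, Garetto, Leonardi and Tarable \cite{RCGLT}, extending \cite{RCF}, studied a broad class of such models called asynchronous semi-anonymous dynamics. Each agent revises its state at the rings of a Poisson clock, in response to the number of its out-neighbors in each state. They proved that on locally tree-like directed random graphs with $n$ nodes the fractions of adopters follow an ODE for times $o(\log n)$. They also observed that the ODE can predict the wrong outcome. On graphs with the heavy-tailed degrees of the Epinions network, about 5\% of their runs went to another equilibrium, and they identified initial conditions near a basin boundary as the delicate case.

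In this paper we determine how near the boundary one must start for this to happen, when it happens, and with what probability. The difficulty is that the outcome becomes visible at a time which tree approximations do not reach. For the majority of three uniformly chosen neighbors this time is $\log n$, when the branching process that describes the past of one node has of order $n^2$ individuals. Up to that time one must follow a deviation that starts at size $n^{-1/2}$. The fractions of adopters do not form a Markov process, because each agent keeps its neighbors.

One line of related work proves laws of large numbers for dynamics on networks. Local convergence gives such results on sparse graphs over bounded time intervals \cite{GR,FLO}. Spectral methods give errors that vanish as the degrees grow \cite{SK}. A phase transition for a specific nonlinear opinion dynamics on the directed configuration model is proved in \cite{CCMQ}. To our knowledge, this literature does not describe the critical window around a basin boundary.

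A second line concerns escape from an unstable equilibrium, for diffusions with small noise \cite{Kifer,Bakhtin} and for population processes \cite{BCK}. There early fluctuations are amplified into a random initial condition for the ODE. We follow this scheme. In those works the macroscopic variable is Markov and its drift is known, whereas here the work lies in controlling the drift and identifying the noise. Majority dynamics from nearly balanced initial states has also been studied with synchronous updates on undirected random graphs of diverging degree \cite{BCOTT,GS}. Finally, the scales $\|w\|_2$, $n^{1/\alpha-1}$ and $1/\log n$ that appear below are those found by Gabaix \cite{Gabaix} for weighted sums of independent shocks.

\subsection{Overview of main results}

In Section \ref{sec:model} we define the dynamics and the network ensemble. Links choose their heads independently according to weights $w$, so in-degrees are prescribed in expectation only.

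In Section \ref{sec:tree} we consider an ODE solution that converges to an equilibrium with a simple leading eigenvalue $\lambda>0$. We attach to it an escape curve $\Gamma$ and, for each label, a bounded random variable $\xi$ computed on a branching process.

Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}. It applies to monotone rules for every $\lambda>0$, and to arbitrary rules with $q$ states when $\lambda>(q-1)/2$. Informally, near the escape time the fractions of adopters are distributed as
\[
\Gamma\Big(e^{\lambda t}\Big[\text{initial bias}+\sum_vw_v\xi_v\Big]\Big),\qquad \xi_v\text{ independent}.
\]
The proof rests on two properties.
\begin{itemize}
\item The \emph{Fluctuation Property} (Theorem \ref{thm:fluct}) says that, over bounded times and after a suitable random centering, the nodes act as independent sources of noise.
\item The \emph{Drift Property} (Theorem \ref{thm:drift}) says that the error of the mean-field drift grows at a rate strictly below $\lambda$.
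\end{itemize}
For monotone rules we prove the second property by freezing a random number of nodes, so that one more frozen node has a small relative effect. This telescoping device is akin to the pinning lemma of \cite{Montanari}. For general rules we track the posterior law of the links given the trajectory. Filtering of the disorder is used for spin glass dynamics in \cite{AH}, and our estimate resembles the $\chi^2$ bounds of \cite{ACT}.

Section \ref{sec:weights} derives the selection law for light-tailed, power-law and Zipf weights, and also conditionally on the network. Section \ref{sec:examples} treats examples from \cite{RCGLT}. The two properties are proved in the appendices.

\subsection{General notation}

We write $|\cdot|$ for the Euclidean norm or the cardinality, $x_\pm=\max(\pm x,0)$, $\Rightarrow$ for convergence in law, and $\Phi$ for the standard normal distribution function. Vectors are ordered entrywise. The symbols $O_\P$ and $o_\P$ denote orders in probability as $n\to\infty$. Constants $C$ may change from line to line and never depend on $n$. An equilibrium is linearly stable if all eigenvalues of its linearization have negative real part.

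\section{Asynchronous semi-anonymous dynamics}\label{sec:model}

\subsection{Mathematical model}

The node set $\V$ has $n$ elements and is divided into classes $\V_a$, indexed by a finite set $\A$ of labels. Node $v$ has label $a(v)$ and a state $Z_v(t)\in\X=\{0,\dots,q-1\}$. It observes the heads of its outgoing links. For a configuration $\mathbf z\in\X^\V$, let $\Upsilon_v(\mathbf z)\in\mathbb Z_+^{\A\times\X}$ count the links of $v$ according to the label and the state of their heads.

\begin{definition}[ASD \cite{RCGLT}]
For each label $a$, let $\Theta^{(a)}$ be a stochastic kernel from $\mathbb Z_+^{\A\times\X}$ to $\X$. The nodes carry independent Poisson clocks of rate one. When its clock rings at time $t$, node $v$ draws a new state from $\Theta^{(a(v))}(\Upsilon_v(Z(t^-)))$.
\end{definition}

The rule is \emph{monotone} if raising the state seen along one link never lowers the law of the new state in the stochastic order. Threshold rules, majority rules and their versions with independent errors are monotone. We attach an independent uniform mark to each ring and take the corresponding quantile as the new state. For a monotone rule this construction preserves the order of configurations.

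\begin{definition}[Network ensemble]\label{def:net}
Let $w_v\ge0$ satisfy $\sum_{v\in\V_a}w_v=1$ for each $a$. Independently, each node of label $a$ draws an out-degree vector $\mathbf k\in\mathbb Z_+^\A$ from a law $p_{\mathbf k|a}$. Each of its $k_b$ links towards class $b$ then picks its head independently, choosing $v'\in\V_b$ with probability $w_{v'}$. Loops and multiple links are kept.
\end{definition}

Conditionally on all in- and out-degree vectors, this is the labeled configuration model of \cite{RCGLT}. We call the list $R_v$ of the heads of the links of $v$ its \emph{row}.

\begin{assumption}\label{ass:net}
The kernels $\Theta^{(a)}$ and the laws $p_{\mathbf k|a}$ do not depend on $n$, and the latter have finite moments of all orders. The weights satisfy $\|w\|_2\le C_0\sigma_n$ for a constant $C_0$ and a positive sequence $\sigma=\sigma_n\to0$.
\end{assumption}

The basic choice is $\sigma_n=\|w\|_2$. Unless stated otherwise, probabilities average over both the network and the dynamics.

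\subsection{Macroscopic variables}

We describe laws on $\X$ by their tails. Let $d=|\A|(q-1)$, and let $e_a(x)\in\R^d$ have entries $\mathbf 1\{b=a,\ x\ge j\}$, for $b\in\A$ and $1\le j<q$. With $\tilde w_v=1/|\V_{a(v)}|$, put
\[
\zeta(t)=\sum_vw_v\,e_{a(v)}(Z_v(t)),\qquad y(t)=\sum_v\tilde w_v\,e_{a(v)}(Z_v(t)).
\]
Thus $y$ records the fractions of adopters in each class, and $\zeta$ records the weighted fractions. Both lie in the polytope $\Delta=\{z:1\ge z_{a,1}\ge\dots\ge z_{a,q-1}\ge0\text{ for all }a\}$. By the Cauchy--Schwarz inequality, $\|\tilde w\|_2\le\|w\|_2$.

\section{ASD on the labeled branching process}\label{sec:tree}

\subsection{The mean-field ODE}

Let $z\in\Delta$. Consider a node of label $a$ with out-degree law $p_{\mathbf k|a}$, whose links see independent states, with tails $z_{b,\cdot}$ for links towards class $b$. Let $\phi_a(z)$ be the mean of $e_a(\text{new state})$ for this node, and let $\phi=\sum_a\phi_a$. The mean-field ODE is
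\begin{equation}\label{eq:ode}
\dot z=\phi(z)-z .
\end{equation}
For a fixed total out-degree $k$, the above mean is bounded and affine in each of the $k$ input laws, so its derivatives of order $i$ are $O(k^i)$. Hence $\phi$ is smooth on $\Delta$. We fix a $C^2$ extension to $\R^d$ with bounded first and second derivatives.

Fix a solution $\bz(t)\in\Delta$, $t\ge0$, of \eqref{eq:ode}. Let $\mathcal T_a$ be the labeled branching process with root label $a$ and offspring laws $p_{\mathbf k|\cdot}$, in which each node observes its children. Run ASD on $\mathcal T_a$ from independent states with tails $\bz(0)$, and let $Y_a(t)$ be the state of the root. Conditioning on the last ring of the root gives, as in \cite[Proposition 1]{RCGLT},
\[
\sum_a\E\,e_a(Y_a(t))=\bz(t).
\]

\subsection{Escape from an unstable equilibrium}

\begin{assumption}\label{ass:init}
There is an equilibrium $\zeta^*$ with $\int_0^\infty|\bz(t)-\zeta^*|\dd t<\infty$. The matrix $A=D\phi(\zeta^*)-I$ has an algebraically simple eigenvalue $\lambda>0$, and its other eigenvalues have smaller real part. The initial states are independent of each other and of the network, with class-wise tails $\bz(0)+\sigma_nh+o(\sigma_n)$ for some $h\in\R^d$.
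\end{assumption}

The typical case is a hyperbolic saddle $\zeta^*$ with one unstable direction, whose stable manifold separates two basins and contains $\bz(0)$. The case $\bz\equiv\zeta^*$ is allowed.

Let $u$ and $\ell^*$ be right and left eigenvectors of $A$ for $\lambda$, with $\ell^*\cdot u=1$. Put $J(t)=D\phi(\bz(t))$, and let $U(t,s)$ solve $\partial_tU=(J(t)-I)U$ with $U(s,s)=I$.

\begin{lemma}\label{lem:ode}
Under Assumption \ref{ass:init} the following hold.
\begin{enumerate}
\item For $t\ge s\ge0$, $\|U(t,s)\|\le Ce^{\lambda(t-s)}$. As $t\to\infty$, $e^{-\lambda t}U(t,s)\to u\,\ell(s)^\top$ for a vector $\ell(s)$. Moreover $\ell(t)^\top U(t,s)=\ell(s)^\top$, and $e^{\lambda s}\ell(s)\to\ell^*$ as $s\to\infty$.
\item For each $x\in\R$, exactly one solution of \eqref{eq:ode} on $\R$ satisfies
\[
z(t)=\zeta^*+xe^{\lambda t}u+O(e^{2\lambda t})\qquad(t\to-\infty).
\]
It has the form $z(t)=\Gamma(xe^{\lambda t})$ for a continuous curve $\Gamma:\R\to\R^d$.
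\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|e^{At}\|\le Ce^{\lambda t}$ and $e^{-\lambda t}e^{At}\to u\ell^{*\top}$. The matrix $E(t)=J(t)-D\phi(\zeta^*)$ is integrable, and
\[
U(t,s)=e^{A(t-s)}+\int_s^te^{A(t-t')}E(t')U(t',s)\dd t'.
\]
Gronwall's inequality gives the bound on $U$. Dominated convergence then gives the limit, with
\[
\ell(s)^\top=e^{-\lambda s}\ell^{*\top}+\int_s^\infty e^{-\lambda t'}\ell^{*\top}E(t')U(t',s)\dd t'.
\]
The integral is $o(e^{-\lambda s})$. The identity for $\ell$ follows from $U(t',t)U(t,s)=U(t',s)$.

For the second part, write $\phi(\zeta^*+f)-\zeta^*-f=Af+Q(f)$, so that $|Q(f)-Q(f')|\le C(|f|+|f'|)|f-f'|$. Apply variation of constants from a time tending to $-\infty$. It shows that $z=\zeta^*+f$ is a solution with the stated expansion if and only if $f(t)=O(e^{\lambda t})$ and
\[
f(t)=xe^{\lambda t}u+\int_{-\infty}^te^{A(t-s)}Q(f(s))\dd s.
\]
Fix a radius larger than $|xu|$. For sufficiently negative $t_1$, the right side is a contraction of the ball of that radius in the norm $\sup_{t\le t_1}e^{-\lambda t}|f(t)|$, locally uniformly in $x$. This gives existence, uniqueness and continuity in $x$. Put $\Gamma(x)=z(0)$. Uniqueness, applied to time shifts of $z$, gives $z(t)=\Gamma(xe^{\lambda t})$.
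\end{proof}

The \emph{contribution} of a node of label $a$ is the bounded, centered random variable
\begin{equation}\label{eq:xi}
\xi_a=\int_0^\infty\ell(t)^\top J(t)\,\big[e_a(Y_a(t))-\E\,e_a(Y_a(t))\big]\dd t .
\end{equation}

\section{Equilibrium selection on labeled random networks}\label{sec:main}

\subsection{Main result}

\begin{assumption}\label{ass:rule}
One of the following holds.
\begin{itemize}
\item[(M)] The rule is monotone. In this case we put $T_n=\sigma_n^{-1/5}$.
\item[(F)] The instability is fast: $\lambda>(q-1)/2$. In this case we put $T_n=c\log(1/\sigma_n)$ for a constant $0<c<2/(q-1)-1/\lambda$.
\end{itemize}
\end{assumption}

Let $\xi_v$, $v\in\V$, be independent, with $\xi_v$ distributed as $\xi_{a(v)}$. Define
\[
t_n=\frac1\lambda\log\frac1{\sigma_n},\qquad W_n=\ell(0)\cdot h+\frac1{\sigma_n}\sum_vw_v\xi_v .
\]
The variables $W_n$ are bounded in $L^2$, so every subsequence has a further subsequence that converges in law.

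\begin{theorem}[Equilibrium selection]\label{thm:main}
Let Assumptions \ref{ass:net}--\ref{ass:rule} hold, and suppose that $W_n\Rightarrow W$.
\begin{enumerate}
\item[(a)] As processes in $s$, uniformly on compact subsets of $\R$,
\[
\big(\zeta(t_n+s),\,y(t_n+s)\big)\Rightarrow\big(\Gamma(We^{\lambda s}),\,\Gamma(We^{\lambda s})\big).
\]
\item[(b)] Suppose also that $\zeta^\pm=\lim_{x\to\pm\infty}\Gamma(x)$ exist and are distinct linearly stable equilibria in $\Delta$. Fix $0<\eta<|\zeta^+-\zeta^-|/2$ and a sequence $s_n\to\infty$ with $s_n\le T_n$. Let
\[
\mathcal S_n^\pm=\big\{|y(t_n+s)-\zeta^\pm|\le\eta\ \text{ for all }s\in[s_n,T_n]\big\}.
\]
Then $\liminf_n\P(\mathcal S_n^\pm)\ge\P(\pm W>0)$. In particular, if $\P(W=0)=0$, then $\P(\mathcal S_n^\pm)\to\P(\pm W>0)$.
\end{enumerate}
\end{theorem}

The sign of $W$ thus selects the equilibrium, and its modulus shifts the escape time by $-\lambda^{-1}\log|W|$.

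\subsection{Bounds on fluctuations and drift}\label{sec:bounds}

Let $\omega_v$ collect the row, clock, marks and initial state of $v$. The $\omega_v$ are independent, and identically distributed within each class. A \emph{ghost} of label $a$ is an extra node with an independent copy of such data, to which no link points. It observes the network without influencing it. We denote its path by $Z^{\rm gh}_a$.

\begin{theorem}[Fluctuation Property]\label{thm:fluct}
Let Assumptions \ref{ass:net} and \ref{ass:init} hold. Fix $T<\infty$ and bounded measurable functions $H_a$ of a path on $[0,T]$. Let $Y_v$ be independent copies of $Y_{a(v)}$, and put
\begin{align*}
X_n&=\frac1\sigma\sum_vw_v\Big(H_{a(v)}(Z_v)-\E\big[H_{a(v)}(Z^{\rm gh}_{a(v)})\mid\omega\big]\Big),\\
\widehat X_n&=\frac1\sigma\sum_vw_v\Big(H_{a(v)}(Y_v)-\E H_{a(v)}(Y_v)\Big).
\end{align*}
Then $\E X_n^p-\E\widehat X_n^p\to0$ for every integer $p\ge1$, and $X_n$ and $\widehat X_n$ have the same limits in law along subsequences. The bound $\E X_n^2\le C$ holds with a constant that depends on $H$ only through $T$ and $\max_a\sup|H_a|$.
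\end{theorem}

The proof is in Appendix \ref{app:fluct}.

Let $\theta_v(\mathbf z)$ be the mean of $e_{a(v)}(\text{new state})$ when $v$, with its actual row, updates in the configuration $\mathbf z$. For every fixed $\mathbf z$, averaging over the row gives
\begin{equation}\label{eq:fresh}
\E\,\theta_v(\mathbf z)=\phi_{a(v)}\Big(\sum_{v'}w_{v'}e_{a(v')}(\mathbf z_{v'})\Big).
\end{equation}
This identity cannot be applied to $Z(t)$, which depends on the rows. The resulting error is
\[
r(t)=\sum_vw_v\theta_v(Z(t))-\phi(\zeta(t)).
\]
Define $\tilde r$ in the same way, with $\tilde w_v$ in place of $w_v$ in the sum. Given the network, Dynkin's formula gives
\begin{equation}\label{eq:sde}
\mathrm d\zeta=(\phi(\zeta)-\zeta+r)\dd t+\mathrm dM,\qquad \mathrm dy=(\phi(\zeta)-y+\tilde r)\dd t+\mathrm d\tilde M .
\end{equation}
Here $M$ and $\tilde M$ are martingales started at zero. A ring of $v$ moves $\zeta$ by at most $Cw_v$, so $\E|M(t)-M(s)|^2\le C\sigma^2(t-s)$. The same bound holds for $\tilde M$.

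\begin{theorem}[Drift Property]\label{thm:drift}
Let Assumptions \ref{ass:net}--\ref{ass:rule} hold. There are $\delta>0$ and $\gamma\in(0,\lambda)$ such that, with $\tau=\inf\{t:|\zeta(t)-\bz(t)|>\delta\}$, the following hold for every $s_0\ge0$.
\begin{enumerate}
\item[(a)] For all $t\ge0$,
\[
\E\big[|r(t)|^2+|\tilde r(t)|^2;\ \tau>t-s_0\big]\le C_{s_0}\,\sigma^2e^{2(\lambda-\gamma)t}.
\]
\item[(b)] For each linearly stable equilibrium $z\in\Delta$ there is $\delta_z>0$, independent of $s_0$, such that
\[
\int_{t_n+s_0}^{t_n+T_n}\E\big[|r(t)|^2+|\tilde r(t)|^2;\ \mathcal B_t\big]\dd t\to0 .
\]
Here $\mathcal B_t$ is the event that $\tau>t_n-s_0$ and $|\zeta-z|\le\delta_z$ on $[t_n+s_0,t)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:drift}.

\subsection{Proof of Theorem \ref{thm:main}}

Put $x(t)=\zeta(t)-\bz(t)$ and, for integers $T\ge0$, $W_n^T=\ell(T)\cdot x(T)/\sigma$.

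\paragraph{Step 1: bounded times.}
Let $g(t)=\sum_a\E[e_a(Z_a^{\rm gh}(t))\mid\omega]$ and $N(t)=\zeta(t)-g(t)$. The row of a ghost is independent of $\omega$, so \eqref{eq:fresh} gives
\[
\dot g=\phi(g+N)-g,\qquad g(0)=\bz(0)+\sigma h+o(\sigma).
\]
Theorem \ref{thm:fluct}, applied to the coordinates of $e_a(Z(t))$, gives $\sup_{t\le T}\E|N(t)|^2\le C_T\sigma^2$. By Gronwall's inequality, $\sup_{t\le T}|g(t)-\bz(t)|=O_\P(\sigma)$. Taylor expansion around $\bz$ now yields
\[
x(T)=\sigma U(T,0)h+\int_0^TU(T,t)J(t)N(t)\dd t+N(T)+o_\P(\sigma).
\]
Hence $x(T)=O_\P(\sigma)$ and $W_n^T=\ell(0)\cdot h+X_n+o_\P(1)$, where $X_n$ corresponds to
\[
H_a(Y)=\int_0^T\ell(t)^\top J(t)e_a(Y(t))\dd t+\ell(T)\cdot e_a(Y(T)).
\]
The variable $H_a(Y_a)-\E H_a(Y_a)-\xi_a$ is centered and bounded by $Ce^{-\lambda T}$. So $\ell(0)\cdot h+\widehat X_n$ can be coupled with $W_n$ at $L^2$ distance at most $Ce^{-\lambda T}$. By Theorem \ref{thm:fluct}, any subsequential limits $W^T$ of $W_n^T$ satisfy
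\begin{equation}\label{eq:WT}
W^T\Rightarrow W\qquad(T\to\infty).
\end{equation}

\paragraph{Step 2: linear growth.}
By \eqref{eq:sde}, for $t\ge T$,
\begin{equation}\label{eq:duhamel}
x(t)=U(t,T)x(T)+I_T(t)+\int_T^tU(t,s)Q(s)\dd s,
\end{equation}
where $|Q(s)|\le C|x(s)|^2$ and $I_T(t)=\int_T^tU(t,s)(r(s)\dd s+\mathrm dM(s))$. Put
\[
\beta_n^T=\sigma^{-1}\sup_{T\le t\le\tau}e^{-\lambda t}|I_T(t)|,
\]
with $\beta_n^T=0$ if $\tau<T$. We claim that
\begin{equation}\label{eq:beta}
\E\beta_n^T\le Ce^{-\gamma T}.
\end{equation}
The part containing $r$ is at most $C\sigma^{-1}\int_T^\infty e^{-\lambda s}|r(s)|\mathbf 1\{\tau>s\}\dd s$, and Theorem \ref{thm:drift}(a) bounds its mean by $Ce^{-\gamma T}$. For the other part put $M_T=M-M(T)$ and integrate by parts:
\[
\int_T^tU(t,s)\dd M(s)=M_T(t)+\int_T^tU(t,s)(J(s)-I)M_T(s)\dd s .
\]
Doob's inequality gives $\E\sup_{[T,T+i]}|M_T|\le C\sigma\sqrt i$. This part therefore contributes at most $C\sum_{i\ge1}e^{-\lambda(T+i)}\sqrt i\le Ce^{-\lambda T}$, which proves \eqref{eq:beta}.

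Take $T=0$ and let $B_n=1+C|x(0)|/\sigma+\beta_n^0$, which is bounded in $L^1$. For $t\le\tau$, the first two terms of \eqref{eq:duhamel} have total size at most $B_n\sigma e^{\lambda t}$. The third term is continuous in $t$. As long as $|x(s)|\le2B_n\sigma e^{\lambda s}$ on $[0,t)$, it is at most $C(B_n\sigma e^{\lambda t})^2$. By a continuity argument there is $c_0>0$ such that
\begin{equation}\label{eq:boot}
B_n\sigma e^{\lambda t}<c_0\quad\Longrightarrow\quad\tau>t\ \text{ and }\ |x(s)|\le2B_n\sigma e^{\lambda s}\text{ for }s\le t .
\end{equation}
Since $\sigma e^{\lambda t_n}=1$, Markov's inequality gives
\begin{equation}\label{eq:tau}
\P(\tau\le t_n-s_0)\le Ce^{-\lambda s_0}.
\end{equation}
Now fix $T$ and $s$. By Lemma \ref{lem:ode}, $U(t_n+s,T)x(T)=W_n^Te^{\lambda s}u+o_\P(1)$. Also $\bz(t_n+s)\to\zeta^*$. So \eqref{eq:duhamel} and \eqref{eq:boot} give, on the event $\{B_ne^{\lambda s}<c_0\}$,
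\begin{equation}\label{eq:germ}
\big|\zeta(t_n+s)-\zeta^*-W_n^Te^{\lambda s}u\big|\le\beta_n^Te^{\lambda s}+CB_n^2e^{2\lambda s}+o_\P(1).
\end{equation}

\paragraph{Step 3: the escape.}
We have $\sigma^2e^{2(\lambda-\gamma)t_n}\to0$. By Theorem \ref{thm:drift}(a) and \eqref{eq:tau}, the integral of $|r|+|\tilde r|$ over any window $[t_n-s_1,t_n+s_1]$ of fixed length tends to zero in probability. So do the oscillations of $M$ and $\tilde M$ on that window. By \eqref{eq:sde}, the processes $\zeta(t_n+\cdot)$ are tight, and each limit point $z(\cdot)$ solves \eqref{eq:ode} on $\R$.

Pass to a subsequence along which $\zeta(t_n+\cdot)$, $B_n$ and all the $W_n^T$ and $\beta_n^T$ converge jointly in law, to $z$, $B$, $W^T$ and $\beta^T$. By \eqref{eq:germ}, almost surely, for all $T$ and all $s$ with $Be^{\lambda s}<c_0$,
\[
|z(s)-\zeta^*-W^Te^{\lambda s}u|\le\beta^Te^{\lambda s}+CB^2e^{2\lambda s}.
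\]
Letting $s\to-\infty$ gives $|u|\,|W^T-W^{T'}|\le\beta^T+\beta^{T'}$. By \eqref{eq:beta}, $\beta^T\to0$ almost surely. Hence $W^T$ converges almost surely to a variable $W^\infty$, which has the law of $W$ by \eqref{eq:WT}. Letting $T\to\infty$ in the last display and using Lemma \ref{lem:ode}, we get $z(s)=\Gamma(W^\infty e^{\lambda s})$.

Subtracting the two equations in \eqref{eq:sde} gives
\begin{equation}\label{eq:ydiff}
\mathrm d(y-\zeta)=-(y-\zeta)\dd t+(\tilde r-r)\dd t+\mathrm d(\tilde M-M).
\end{equation}
Thus $|y-\zeta|(t_n+s)\le Ce^{-(s+s_1)}+o_\P(1)$, uniformly for $|s|\le s_1$. As $s_1$ is arbitrary, (a) follows.

\paragraph{Step 4: persistence.}
We treat $\zeta^+$; the argument for $\zeta^-$ is the same. Let $0<\eta_1<\eta_2\le\min(\eta/4,\delta_{\zeta^+})$. Let $\mathcal E_n$ be the event that $\tau>t_n-s_0$ and that $\zeta(t_n+s_0)$ and $y(t_n+s_0)$ are both at distance less than $\eta_1$ from $\zeta^+$. By (a) and \eqref{eq:tau},
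\[
\liminf_{s_0\to\infty}\liminf_{n\to\infty}\P(\mathcal E_n)\ge\P(W>0).
\]
Let $\tau'$ be the first time after $t_n+s_0$ at which $|\zeta-\zeta^+|>\eta_2$, and let $\mathcal I=[t_n+s_0,\min(\tau',t_n+T_n)]$. By Theorem \ref{thm:drift}(b), $\int_{\mathcal I}(|r|^2+|\tilde r|^2)=o_\P(1)$ on $\mathcal E_n$. Since $\sigma^2(t_n+T_n)\to0$, both martingales are uniformly $o_\P(1)$ on $[0,t_n+T_n]$.

Apply variation of constants to \eqref{eq:sde} with the stable matrix $D\phi(\zeta^+)-I$. Bound the term in $r$ by the Cauchy--Schwarz inequality, and integrate the martingale term by parts. On $\mathcal E_n$ this gives
\[
\sup_{\mathcal I}|\zeta-\zeta^+|\le C\eta_1+C\eta_2^2+o_\P(1),
\]
where $C$ depends only on $\phi$ and $\zeta^+$. Choose first $\eta_2$ and then $\eta_1$ so that $C\eta_1+C\eta_2^2\le\eta_2/2$. Then $\tau'>t_n+T_n$ on $\mathcal E_n$, outside an event of vanishing probability. By \eqref{eq:ydiff} we also have $\sup_{\mathcal I}|y-\zeta|\le2\eta_1+o_\P(1)$ on $\mathcal E_n$. Hence $\P(\mathcal E_n\setminus\mathcal S_n^+)\to0$, which proves the lower bound in (b). The last assertion follows because $\mathcal S_n^+$ and $\mathcal S_n^-$ are disjoint. \qed

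\section{Asymptotic behavior for given in-degree profiles}\label{sec:weights}

In this section there is a single label, $\bz(0)$ gives positive probability to every state, and the hypotheses of Theorem \ref{thm:main}(b) on the rule, the out-degrees, the initial condition and $\zeta^\pm$ hold. We write $b=\ell(0)\cdot h$ for the initial bias, and
\[
\varsigma^2=\operatorname{Var}\xi,\qquad\varsigma_1^2=\operatorname{Var}\E[\xi\mid\mathcal T],\qquad\varsigma_2^2=\varsigma^2-\varsigma_1^2 .
\]

We first check that $\varsigma_2>0$. Choose $j$ with $\ell_j^*\ne0$. Changing the initial state of the root from $j-1$ to $j$ affects $Y$ only before the first ring $\tau_1$ of the root. It changes $\xi$ by $\int_0^{\tau_1}(\ell(t)^\top J(t))_j\dd t$. The integrand is asymptotic to $(1+\lambda)\ell_j^*e^{-\lambda t}$, so the change is nonzero with positive probability.

\subsection{Light-tailed, power-law and Zipf weights}

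\begin{corollary}\label{cor:laws}
In the setting of this section the following hold.
\begin{enumerate}
\item If $\|w\|_2=o(\sigma_n)$ and $b>0$, then $\P(\mathcal S_n^+)\to1$.
\item If $\sigma_n=\|w\|_2$ and $\max_vw_v=o(\sigma_n)$, then $\P(\mathcal S_n^+)\to\Phi(b/\varsigma)$.
\item Let $w_v=P_v/\sum_{v'}P_{v'}$, where the $P_v$ are positive and i.i.d.\ with $\P(P_1>x)\sim x^{-\alpha}$ and $1<\alpha<2$. Let $\sigma_n=n^{1/\alpha-1}$. Averaging also over the weights,
\[
\P(\mathcal S_n^+)\to\P\big(b\,\E P_1+\mathsf S>0\big),
\]
where $\mathsf S$ is the centered $\alpha$-stable variable with $\P(\pm\mathsf S>x)\sim\E[\xi_\pm^\alpha]\,x^{-\alpha}$.
\item If $w_v=\sigma_n/v$ for $v=1,\dots,n$, so that $\sigma_n\sim1/\log n$, then
\[
\P(\mathcal S_n^+)\to\P\Big(b+\sum_{v\ge1}\xi_v/v>0\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In case 1, $W=b$. In case 2, Lindeberg's theorem shows that $W$ is normal with mean $b$ and variance $\varsigma^2$. In case 4, the series converges in $L^2$. Its sum has no atoms by L\'evy's criterion for infinite convolutions, since the largest atoms of its terms have product zero. Theorem \ref{thm:main}(b) gives these three statements.

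For case 3, let $f:\R\to[0,1]$ be continuous and vanish on $(-\infty,0]$. Applying Theorem \ref{thm:main}(b) along subsequences shows that
\[
\P(\mathcal S_n^\pm)\ge\E f(\pm W_n)-o(1),
\]
uniformly over deterministic weights with $\|w\|_2\le C_0\sigma_n$. For the random weights, $\|w\|_2/\sigma_n$ is tight, because $n^{-2/\alpha}\sum_vP_v^2$ is tight. We may therefore average this inequality over the weights and let $C_0\to\infty$. The products $P_v\xi_v$ are i.i.d.\ and centered. As $\xi$ is bounded, $\P(\pm P_v\xi_v>x)\sim\E[\xi_\pm^\alpha]x^{-\alpha}$. The stable limit theorem \cite[Chapter XVII]{Feller} gives $W_n\Rightarrow b+\mathsf S/\E P_1$, and this limit has no atoms. Finally let $f$ increase to $\mathbf 1_{(0,\infty)}$.
\end{proof}

\begin{remark}
As $b\to\infty$, the limiting probability of the outcome that the ODE does not predict has a Gaussian tail in case 2. In case 3 it decays only as $\E[\xi_-^\alpha](b\,\E P_1)^{-\alpha}$. In case 4 the uncertain window has width of order $1/\log n$, and the outcome is decided at time $\lambda^{-1}\log\log n$.
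\end{remark}

\subsection{Selection on a fixed network}

Let $\Pi_n=\P(\mathcal S_n^+\mid\text{network})$.

\begin{corollary}\label{cor:quenched}
In the setting of this section, let the weights be deterministic.
\begin{enumerate}
\item If the out-degree is constant, $W_n\Rightarrow W$ and $\P(W=0)=0$, then $\Pi_n\to\P(W>0)$ in probability.
\item If $\sigma_n=\|w\|_2$ and $\max_vw_v=o(\sigma_n)$, then $\Pi_n\Rightarrow\Phi\big((b+\varsigma_1\mathsf N)/\varsigma_2\big)$, where $\mathsf N$ is standard normal.
\end{enumerate}
\end{corollary}

\begin{proof}
Perform $m$ runs on the same network, with independent initial states, clocks and marks. Theorem \ref{thm:fluct} holds for functions of the $m$ paths of a node, with $Y$ replaced by $m$ runs on the same tree (Remark \ref{rem:runs}). By the Cram\'er--Wold device, Step 1 holds jointly for the $m$ runs. Steps 2--4 apply to each run separately. Hence
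\[
\E\Pi_n^m\to\P\big(W^{(1)}>0,\dots,W^{(m)}>0\big).
\]
Here $(W^{(i)})_i$ is the limit of $(b+\sigma^{-1}\sum_vw_v\xi_v^{(i)})_i$, and $\xi_v^{(1)},\dots,\xi_v^{(m)}$ come from runs on a common tree.

In case 1 the tree is deterministic, so the $W^{(i)}$ are independent. In case 2 the multivariate Lindeberg theorem gives $W^{(i)}=b+\varsigma_1\mathsf N+\varsigma_2\mathsf N_i$, with independent standard normal variables. Since $0\le\Pi_n\le1$, convergence of the moments proves both claims.
\end{proof}

In case 1 the same limit therefore holds on the configuration model, for all in-degree sequences outside a set of vanishing probability under Definition \ref{def:net}. In case 2, if $\varsigma_1>0$, each sampled network has a bias of its own, which persists in the limit.

\section{Examples on out-regular random graphs}\label{sec:examples}

\subsection{Threshold models}

Let $q=2$, let every node have $k$ links, and let it adopt state 1 when at least $j$ of them see state 1, where $2\le j<k$. Then $\phi(x)=\P(\mathrm{Bin}(k,x)\ge j)$. We have $\phi'(0)=\phi'(1)=0$, and $\phi''$ has one zero in $(0,1)$. By Rolle's theorem there is exactly one interior fixed point $x^*$, and $\lambda=\phi'(x^*)-1>0$. Condition (M) holds, so all the results above apply with $\bz\equiv x^*$, $u=1$, $\zeta^-=0$, $\zeta^+=1$, $b=h$ and
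\[
\xi=(1+\lambda)\int_0^\infty e^{-\lambda t}(Y(t)-x^*)\dd t .
\]

For the majority of three, $x^*=\lambda=1/2$, and solving \eqref{eq:ode} gives $\Gamma(x)=\frac12+x/\sqrt{1+4x^2}$. With equal weights and initial probability $\frac12+h/\sqrt n$,
\[
y(\log n+s)\Rightarrow\frac12+\frac{We^{s/2}}{\sqrt{1+4W^2e^{s}}},\qquad W\sim\mathcal N(h,\varsigma^2).
\]
Here $\varsigma^2=\frac9{16}\int_0^\infty\!\int_0^\infty e^{-(s+t)/2}\varrho(s,t)\dd s\dd t$, where $\varrho$ is the correlation function of $Y$. Conditioning on the last rings of the root before $s$ and $t$ gives, for $s\le t$, the closed equation
\[
\varrho(s,t)=e^{-(t-s)}+\int_s^t\!\int_0^se^{-(t-t')-(s-s')}\,\frac{3\varrho(s',t')+\varrho(s',t')^3}{4}\dd s'\dd t'.
\]
The integral term arises because an agent keeps its neighbors. This memory leaves the ODE unchanged, but it enters the selection probability.

The ternary linear threshold model of \cite{RCGLT} is also monotone. Theorem \ref{thm:main}(a) applies along the stable manifold of each hyperbolic saddle of its planar ODE.

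\subsection{Coordinating and anti-coordinating agents}

In this example from \cite{RCGLT}, one class follows the majority of its $k$ out-neighbors, with $k$ odd, and the other class follows the minority. Let each link point to the first class with probability $\pi$, independently. At $\zeta^*=(\frac12,\frac12)$ the eigenvalues of $A$ are $-1$ and
\[
\lambda=(2\pi-1)\,k\binom{k-1}{(k-1)/2}2^{1-k}-1 .
\]
The ODE reduces to a scalar equation for $\pi z_1+(1-\pi)z_2$. When $\lambda>0$, the same use of Rolle's theorem gives two further equilibria, both linearly stable. The rule is not monotone, but (F) holds when $\lambda>1/2$. For the value $\pi=0.7$ used in the Epinions experiment of \cite{RCGLT}, this means $k\ge23$.

\section{Conclusions}

For monotone rules, and for arbitrary rules with $\lambda>(q-1)/2$, we have described the passage of ASD through a critical window on sparse directed networks with independently chosen heads. The scale of the window is $\|w\|_2$, and the escape occurs around time $\lambda^{-1}\log(1/\|w\|_2)$. The law of the outcome can be computed on a tree, even though the relevant part of the network need not resemble a tree by then.

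We have not treated non-monotone rules with $\lambda\le(q-1)/2$, heavy-tailed out-degrees, or arbitrary exactly prescribed in-degree sequences. In particular, the results do not apply literally to the Epinions experiment. The exponent $1/5$ in the persistence time has not been optimized.

\appendix

\section{Fluctuation Property: Proof of Theorem \ref{thm:fluct}}\label{app:fluct}

Write $X_n=\sigma^{-1}\sum_vw_v\chi_v$, and drop the label from $H$. Fix nodes $v_1,\dots,v_p$, not necessarily distinct. Add independent ghosts $g_1,\dots,g_p$ with the same labels. Conditioning on $\omega$ shows that
\begin{equation}\label{eq:prod}
\E\prod_{i=1}^p\chi_{v_i}=\E\prod_{i=1}^p\big(H(Z_{v_i})-H(Z_{g_i})\big).
\end{equation}

\paragraph{The exploration.}
We use the relevant neighborhood of \cite[Section 4.1]{RCGLT}. Let time run backward from $T$ to $0$. Initially the $v_i$ and $g_i$, which we call roots, are discovered. At the first ring of a node after its discovery, in backward time, we follow all its links and discover their heads. A node is \emph{hit} if it is the head of a followed link. The paths of the roots on $[0,T]$ are determined by the followed links and by the clocks, marks and initial states of the discovered nodes.

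The exploration can be built from a branching process started from the distinct roots. After an exponential time of mean one, an individual of label $a$ has children according to $p_{\mathbf k|a}$, once only. Each non-root individual of label $b$ receives a name in $\V_b$ with law $w$, independently of everything else. To recover the exploration, identify each individual whose name has already occurred with the earlier bearer of that name, and delete its descendants.

Let $\Lambda$ be the number of individuals born within time $T$, before any deletion. The generator of the branching process maps $\Lambda^j$ to at most $C_j\Lambda^j$, because the offspring laws have all moments. Hence $\Lambda$ has all moments, bounded in terms of $p$ and $T$. Since the names are drawn independently given the labeled forest, a union bound gives, for distinct nodes $v'_1,\dots,v'_j$,
\begin{equation}\label{eq:hit}
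\P(v'_1,\dots,v'_j\text{ are all hit})\le\E[\Lambda^j]\prod_{i=1}^jw_{v'_i}.
\end{equation}
Similarly, the probability that some name is repeated is at most $\E[\Lambda^2]\max_vw_v=O(\sigma)$.

\paragraph{Terms with a singleton.}
Call $i$ a singleton if $v_i\ne v_{i'}$ for all $i'\ne i$. Suppose that $i$ is a singleton and that $v_i$ is not hit. Exchange the data $\omega_{v_i}$ with those of the ghost $g_i$. This is a measure-preserving involution. It leaves the set of hit nodes unchanged, exchanges the paths of $v_i$ and $g_i$, and leaves the paths of the other roots unchanged. So it reverses the sign of the product on the right side of \eqref{eq:prod}.

Decompose according to the first singleton that is not hit. Each such event contributes zero, so only the event that all singletons are hit remains. By \eqref{eq:hit},
\[
\Big|\E\prod_i\chi_{v_i}\Big|\le C\prod_{i\text{ singleton}}w_{v_i}.
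\]
Expand $\E X_n^p$, and group the tuples $(v_1,\dots,v_p)$ by the partition of $\{1,\dots,p\}$ that they induce. A block of size $j\ge2$ contributes a factor at most $\sum_v(w_v/\sigma)^j\le C_0^j$. A singleton contributes a factor at most $\sum_vw_v^2/\sigma\le C_0^2\sigma$. Hence the moments of $X_n$ are bounded, and the partitions with a singleton contribute $O(\sigma)$. In $\E\widehat X_n^p$ these partitions contribute zero.

\paragraph{Terms without singletons.}
If no name is repeated, the explored graph is a forest with one tree for each root. Its initial states can be coupled to states with tails $\bz(0)$, with failure probability $O(\sigma\E\Lambda)$. So the joint law of the paths of the distinct roots is within $O(\sigma)$, in total variation, of the law of independent copies of the $Y_a$. By \eqref{eq:prod},
\[
\E\prod_i\chi_{v_i}=\E\prod_i\big(H(Y_{v_i})-\E H(Y_{v_i})\big)+O(\sigma),
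\]
uniformly in the tuple. The coefficients $\prod_i(w_{v_i}/\sigma)$ of the tuples without singletons have a bounded sum. This proves $\E X_n^p-\E\widehat X_n^p\to0$.

By Hoeffding's inequality the $\widehat X_n$ are uniformly sub-Gaussian. Along any subsequence on which they converge in law, their moments converge and determine the limit. So $X_n$ has the same limit. \qed

\begin{remark}\label{rem:runs}
The proof is unchanged if $\omega_v$ contains one row and $m$ independent sets of clock, marks and initial state, and $H$ depends on the resulting $m$ paths. The exploration then uses the superposition of the $m$ clocks.
\end{remark}

\section{Drift Property: Proof of Theorem \ref{thm:drift}}\label{app:drift}

We treat $r$ and $\tilde r$ together. Fix a coordinate $(a,j)$, let $w'$ be $w$ or $\tilde w$, and put
\[
\psi_v(t)=\big(\theta_v(Z(t))-\phi(\zeta(t))\big)_{a,j},\qquad r'(t)=\sum_{v\in\V_a}w'_v\psi_v(t).
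\]
It suffices to prove the two bounds for $r'(t)^2$.

\subsection{Arbitrary rules: unveiling the rows}

\begin{lemma}\label{lem:post}
For every rule and every $t\ge0$, $\E\,r'(t)^2\le\frac14\|w\|_2^2\,e^{(q-1)t}$.
\end{lemma}

\begin{proof}
Condition on the clocks, marks and initial states, and reveal the outcomes of the updates in chronological order. Given the earlier outcomes, the outcome of an update of $v$ is a function of $R_v$ with at most $q$ values. By induction, the rows remain conditionally independent. For $v\in\V_a$, the conditional law of $R_v$ is the common prior law $\nu$ conditioned on some set $E_v$.

Let $f_v=\mathbf 1_{E_v}/\nu(E_v)$ be the corresponding density. Each $f_v$ is a martingale in $L^2(\nu)$ started at $1$, and at most one of them changes at each step. Hence the $f_v-1$ are orthogonal in mean. Moreover $\|f_v\|^2=1/\nu(E_v)$. An update of $v$ splits $E_v$ into at most $q$ parts, and so multiplies the conditional mean of $1/\nu(E_v)$ by at most $q$. If $v$ rings $m_v$ times by time $t$, then
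\[
\E\Big\|\sum_{v\in\V_a}w'_v(f_v-1)\Big\|^2\le\sum_{v\in\V_a}w_v'^2\,(q^{m_v}-1).
\]
Now $r'(t)=\sum_{v\in\V_a}w'_v\big(G(R_v)-\int G\dd\nu\big)$. Here $G(R)\in[0,1]$ is the probability that a node of label $a$ with row $R$, updating in the configuration $Z(t)$, takes a state at least $j$. The function $G$ is determined by the revealed outcomes. Given these outcomes, $r'(t)$ has variance at most $\frac14\sum_{v\in\V_a}w_v'^2$ and mean
\[
\Big\langle G-\tfrac12,\ \sum_{v\in\V_a}w'_v(f_v-1)\Big\rangle .
\]
Since $\|G-\frac12\|\le\frac12$, its second moment is at most $\frac14\sum_{v\in\V_a}w_v'^2q^{m_v}$. Finally, $\E q^{m_v}=e^{(q-1)t}$.
\end{proof}

Under (F), part (a) of the theorem follows with $\gamma=\lambda-(q-1)/2$ and any $\delta$. The integral in part (b) is $O(\sigma^{2-(q-1)(1/\lambda+c)})$, which tends to zero by the choice of $c$.

\subsection{Monotone rules: freezing a random set of nodes}

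Assume (M). Then $\phi$ preserves the order on $\Delta$, so $D\phi(z)$ has nonnegative entries for $z\in\Delta$.

\paragraph{Frozen processes.}
For $S\subset\V$, let $Z^{S,+}$ and $Z^{S,-}$ be the processes in which the nodes of $S$ are held at $q-1$ and at $0$, respectively. All other nodes use their data $\omega_v$. These processes do not depend on $(\omega_v)_{v\in S}$, and for $S\subset S'$,
\begin{equation}\label{eq:order}
Z^{S',-}\le Z^{S,-}\le Z\le Z^{S,+}\le Z^{S',+}.
\end{equation}
Let $\zeta^{S,\pm}$ be their weighted fractions, and put $D^S=\zeta^{S,+}-\zeta^{S,-}\ge0$.

\paragraph{Localization.}
Given a center $z\in\Delta$, a radius $\delta$ and a rate $K$, define
\begin{align*}
\rho^S(t)&=\min\big\{(|x-z|-\delta)_+:\ \zeta^{S,-}(t)\le x\le\zeta^{S,+}(t)\big\},\\
\Psi^S(t)&=\exp\Big(-\int_0^tK\rho^S(s)\dd s\Big).
\end{align*}
The parameters $(z,\delta,K)$ may change once, at a deterministic time. The weight $\Psi^S$ decreases in $t$, increases in $S$, and does not depend on $(\omega_v)_{v\in S}$. We write $\Psi=\Psi^\emptyset$, which is a function of the true path $\zeta$.

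\paragraph{Random sets.}
Sample the following nodes independently of each other and of $\omega$. Draw $v$ and $v'$ from $w'$ on $\V_a$, and put $S_0=\{v,v'\}$. For $m\ge0$ and each label $b$, draw $v_{m,b}$ from $w$ on $\V_b$, and put $S_{m+1}=S_m\cup\{v_{m,b}:b\in\A\}$. The total weight of $S_m$ satisfies
\begin{equation}\label{eq:wS}
\E\,w(S_m)\le(m+2)\|w\|_2^2 .
\end{equation}
From now on a subscript $m$ stands for the superscript $S_m$. For $L\ge1$ let $\vartheta=L/(L+1)$, and define
\[
\D(t)=\sum_{m\ge0}\vartheta^m\,\E\big[\Psi_m(t)|D_m(t)|\big].
\]
By \eqref{eq:wS}, $\D(0)\le CL^2\sigma^2$.

\begin{lemma}\label{lem:cavity}
There is a constant $C$, independent of $L$, such that for all $t\ge0$,
\[
\E[\Psi(t)r'(t)^2]\le C\Big(\sigma^2+\D(t)+\int_0^t\D(s)\dd s\Big).
\]
\end{lemma}

\begin{proof}
The left side equals $\E[\Psi\psi_v\psi_{v'}]$, where $v$ and $v'$ are the nodes of $S_0$. Let $\psi_v^+$ and $\psi_{v'}^+$ be defined as $\psi_v$ and $\psi_{v'}$, with $Z_0^+$ and $\zeta_0^+$ in place of $Z$ and $\zeta$. Condition on $v$, $v'$ and the data outside $S_0$. If $v\ne v'$, then $\psi_v^+$ and $\psi_{v'}^+$ are independent, and they are centered by \eqref{eq:fresh}. Hence
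\[
\E[\Psi_0\psi_v^+\psi_{v'}^+]\le\P(v=v')\le C\sigma^2.
\]
All the factors are bounded by one, so
\[
|\Psi\psi_v\psi_{v'}-\Psi_0\psi_v^+\psi_{v'}^+|\le(\Psi_0-\Psi)+\Psi_0\big(|\psi_v-\psi_v^+|+|\psi_{v'}-\psi_{v'}^+|\big).
\]
We have $0\le\rho^\emptyset-\rho_0\le|D_0|$, and $\Psi_0$ decreases in time. So the first term is at most $\int_0^tK\Psi_0|D_0|\dd s$. For the second, \eqref{eq:order} gives
\[
|\psi_v-\psi_v^+|\le\big(\theta_v(Z_0^+)-\theta_v(Z_0^-)+\phi(\zeta_0^+)-\phi(\zeta_0^-)\big)_{a,j}.
\]
By \eqref{eq:fresh}, the conditional mean of the right side is $2(\phi(\zeta_0^+)-\phi(\zeta_0^-))_{a,j}\le C|D_0|$. The same holds for $v'$. Since $\E[\Psi_0|D_0|]\le\D$, the lemma follows.
\end{proof}

The next lemma bounds the growth of the influence of the frozen nodes by essentially the rate of the linearized ODE, with no restriction on time.

\begin{lemma}\label{lem:damage}
Let $z\in\Delta$ and $\varepsilon>0$, and let $\mu$ be the largest real part of an eigenvalue of $D\phi(z)-I$. There are $\delta,K,C>0$, independent of $L$ and $n$, with the following property. If the parameters $(z,\delta,K)$ are used on $[s,t]$, then
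\[
\D(t)\le C\,e^{((\mu+\varepsilon)_++C/L)(t-s)}\big(\D(s)+L^2\sigma^2(t-s)\big).
\]
\end{lemma}

\begin{proof}
\emph{A scalar measure of the discrepancy.}
By the Perron--Frobenius theorem, $D\phi(z)$ has spectral radius $1+\mu$. Let $\mathbf c^\top$ be proportional to $\mathbf 1^\top\sum_{i\ge0}\big(D\phi(z)/(1+\mu+\varepsilon/2)\big)^i$, with entries summing to one. Its entries are positive, and $\mathbf c^\top D\phi(z)\le(1+\mu+\varepsilon/2)\mathbf c^\top$. Put $d^S=\mathbf c\cdot D^S\in[0,1]$. This quantity is comparable to $|D^S|$ and increases in $S$.

Every point of the segment from $\zeta^{S,-}$ to $\zeta^{S,+}$ is within $\delta+\rho^S+|D^S|$ of $z$. As $D\phi$ is Lipschitz, we can choose $\delta\in(0,1)$ and $C_1$ so that
\begin{equation}\label{eq:lin}
\mathbf c\cdot\big(\phi(\zeta^{S,+})-\phi(\zeta^{S,-})\big)\le(1+\mu+\varepsilon+C_1\rho^S)\,d^S\qquad\text{whenever }d^S\le\delta .
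\end{equation}
Set $K=2C_1$. Define $F$ by $F(0)=0$ and $F'(x)=(1-x/\delta)_+$. Then $F$ is concave, $F'$ is $1/\delta$-Lipschitz, and on $[0,1]$,
\begin{equation}\label{eq:F}
xF'(x)\le F(x),\qquad\delta x/2\le F(x)\le x .
\end{equation}

\emph{The evolution for one set.}
Put $G_v^S=\mathbf c\cdot(\theta_v(Z^{S,+})-\theta_v(Z^{S,-}))$ for every node $v$. It is nonnegative and increases in $S$. A ring of $v\notin S$ replaces the contribution of $v$ to $d^S$ by one with mean $w_vG_v^S$. The nodes of $S$ contribute at most $w(S)$ to $d^S$. Dynkin's formula and the concavity of $F$ give, for almost every $t$,
\begin{equation}\label{eq:dyn}
\frac{\mathrm d}{\mathrm dt}\E[\Psi^SF(d^S)]\le\E\Big[\Psi^SF'(d^S)\Big(\sum_vw_vG_v^S-d^S\Big)-K\rho^S\Psi^SF(d^S)\Big]+w(S).
\end{equation}

\emph{Freezing the updating node.}
Take $S=S_m$. The sum $\sum_vw_vG_v^{S_m}$ is the average of $\sum_bG^{S_m}_{v_{m,b}}$ over the choice of the nodes $v_{m,b}$. The latter sum is at most one. We also have $F'(d_m)\le F'(d_{m+1})+(d_{m+1}-d_m)/\delta$. Since $\Psi^S$ and $G_v^S$ increase in $S$,
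\[
\Psi_mF'(d_m)\sum_bG^{S_m}_{v_{m,b}}\le\Psi_{m+1}F'(d_{m+1})\sum_bG^{S_{m+1}}_{v_{m,b}}+\frac{\Psi_{m+1}d_{m+1}-\Psi_md_m}{\delta}.
\]
The nodes $v_{m,b}$ belong to $S_{m+1}$. Given the sampled nodes, their rows are therefore independent of the paths $Z_{m+1}^\pm$. By \eqref{eq:fresh}, inside the expectation we may replace $\sum_bG^{S_{m+1}}_{v_{m,b}}$ by $\mathbf c\cdot(\phi(\zeta^+_{m+1})-\phi(\zeta^-_{m+1}))$. The bound \eqref{eq:lin} then applies, because $F'$ vanishes beyond $\delta$.

Define
\begin{align*}
\mathsf f_m&=\E[\Psi_mF(d_m)],&\mathsf g_m&=\E[\Psi_md_mF'(d_m)],\\
\mathsf h_m&=\E[\Psi_md_m],&\mathsf k_m&=\E[\Psi_m\rho_mF(d_m)].
\end{align*}
Combining the preceding estimates with \eqref{eq:wS}, \eqref{eq:F} and \eqref{eq:dyn}, we obtain
\[
\dot{\mathsf f}_m\le(1+\mu+\varepsilon)\mathsf g_{m+1}-\mathsf g_m+C_1\mathsf k_{m+1}-K\mathsf k_m+\frac{\mathsf h_{m+1}-\mathsf h_m}{\delta}+C(m+2)\sigma^2 .
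\]

\emph{Summing over $m$.}
Let $\mathsf f=\sum_m\vartheta^m\mathsf f_m$, and define $\mathsf g$ and $\mathsf h$ in the same way. For any nonnegative sequence $(x_m)$,
\[
\sum_m\vartheta^mx_{m+1}\le(1+1/L)\sum_m\vartheta^mx_m .
\]
The terms in $\mathsf k$ therefore have a nonpositive sum, and the terms in $\mathsf h$ sum to at most $\mathsf h/(\delta L)$. By \eqref{eq:F}, $0\le\mathsf g\le\mathsf f$ and $\mathsf h\le2\mathsf f/\delta$. Hence
\[
\dot{\mathsf f}\le\big((\mu+\varepsilon)_++C/L\big)\mathsf f+CL^2\sigma^2 .
\]
Since $\mathsf f$ is comparable to $\D$, Gronwall's inequality completes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:drift}(a) under (M).}
Apply Lemma \ref{lem:damage} with $z=\zeta^*$, $\mu=\lambda$ and $\varepsilon=\lambda/20$. This fixes the constant $\delta$ of the theorem. Use these parameters at all times, and let $L$ be a constant with $C/L\le\lambda/20$. Then $\D(t)\le C\sigma^2(1+t)e^{1.1\lambda t}$, and Lemma \ref{lem:cavity} gives
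\[
\E[\Psi(t)r'(t)^2]\le C\sigma^2e^{3\lambda t/2}.
\]Before time $\tau$ we have $\rho^\emptyset(s)\le|\bz(s)-\zeta^*|$, which is integrable, and $\rho^\emptyset$ is always bounded. So on $\{\tau>t-s_0\}$ the weight $\Psi(t)$ is bounded below by a positive constant independent of $t$ and $n$. This proves (a) with $\gamma=\lambda/4$. \qed

\paragraph{Proof of Theorem \ref{thm:drift}(b) under (M).}
Use the same parameters on $[0,t_n]$. After $t_n$, use those that Lemma \ref{lem:damage} gives for the stable equilibrium $z$, with $\varepsilon$ so small that $\mu+\varepsilon<0$. Let $\delta_z$ be the corresponding radius. Take $L=T_n=\sigma^{-1/5}$.

For large $n$ and $t\le t_n$, Lemma \ref{lem:damage} gives
\[
\D(t)\le CL^2\sigma^2(1+t_n)e^{(1.05\lambda+C/L)t_n}\le CL^2\sigma^{0.9}.
\]
For $t\in[t_n,t_n+L]$, a second application gives
\[
\D(t)\le C\big(L^2\sigma^{0.9}+L^3\sigma^2\big)\le CL^2\sigma^{0.9}.
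\]
Since $t_n\le L$ for large $n$, Lemma \ref{lem:cavity} yields
\[
\int_{t_n}^{t_n+L}\E[\Psi(t)r'(t)^2]\dd t\le CL^4\sigma^{0.9}=C\sigma^{0.1}\to0 .
\]
On $\mathcal B_t$, the function $\rho^\emptyset$ is at most $|\bz-\zeta^*|$ before $t_n-s_0$, is bounded on $[t_n-s_0,t_n+s_0]$, and vanishes on $[t_n+s_0,t)$. So $\Psi(t)$ is bounded below on $\mathcal B_t$, uniformly in $t$ and $n$. This proves (b). \qed

\end{document}
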